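# On the Iteration Complexity of Semidefinite Representations of Second-order Conic Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second-order conic optimization (SOCO) problem can be written as a semidefinite optimization (SDO) problem in many ways. We ask which representation of the Lorentz cone gives the central path that can be followed in the fewest steps. For $r\ge2$ cones of dimension $n$, each represented by matrices of order $N$, we show that following the central path by line segments in a fixed neighborhood takes $\Omega(\sqrt r\,(N^{1/4}+\sqrt{n/N})\log(1/\varepsilon))$ steps in the worst case. For every even $N\ge2\sqrt{n-2}$, there is a representation on which a standard predictor-corrector algorithm attains this bound. Thus, the best possible complexity is $\Theta(\sqrt r\,n^{1/6}\log(1/\varepsilon))$, and it requires order $\Theta(n^{2/3})$. The exponent of $n$ is $1/4$ for the smallest representations and $1/2$ for the arrow-head representation. For the latter, we also show how the optimal partition determines the complexity of each individual problem.

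**Keywords.** Second-order Conic Optimization; Semidefinite Optimization; Semidefinite Representation; Iteration Complexity; Optimal Partition.

**2020 Mathematics Subject Classification.** 90C22, 90C25, 90C51.

## 1. Introduction

Every second-order conic optimization (SOCO) problem can be solved as a semidefinite optimization (SDO) problem by replacing each Lorentz cone with a linear matrix inequality. The customary choice is the arrow-head matrix [1]. For $r$ cones of dimension $n$, interior point methods need $O(\sqrt r\log(1/\varepsilon))$ iterations on the SOCO problem [15], while the standard bound for its arrow-head counterpart is $O(\sqrt{rn}\log(1/\varepsilon))$.

Sim and Zhao [22] related the solutions of these two problems. Sampourmahani, Mohammadisiahroudi, and Terlaky [21] derived two SDO counterparts, one from the dual side and one from the primal side, and described their admissible maps and optimal partitions. Much smaller representations also exist. Li and Shu [11] recently proved that the least order of a semidefinite lift of the $(n-1)$-dimensional ball is $\lceil2\sqrt{n-2}\rceil$. Their construction, adapted from [24], lowers the standard bound to $O(\sqrt r\,n^{1/4}\log(1/\varepsilon))$. This is the best bound we know of for solving SOCO through SDO, and their theorem shows that reducing the order cannot improve it.

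The order determines the complexity of short-step primal-dual methods [19]. For methods with adaptive steps, the relevant quantity is the curvature of the central path, as shown by Sonnevend, Stoer, and Zhao [23] for linear optimization and by Kakihara, Ohara, and Tsuchiya [10] for SDO. The shape of the path depends on the formulation, as the redundant Klee–Minty cubes of [8] demonstrate. This leads to the following question.

*Which semidefinite representation of the Lorentz cone requires the fewest iterations, and how much must be lost in passing from SOCO to SDO?*

In this paper, we answer the question up to constant factors. As in [2], we count the segments of a polygonal curve that stays in a neighborhood of the central path, so our lower bounds hold for all search directions and step lengths. Table 1 summarizes the results. The best representation is neither the smallest one nor the arrow-head one.

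| Representation | Order per cone | Worst-case steps divided by $\log(1/\varepsilon)$ |
|---|---|---|
| Arrow-head, from either side | $n$ | $\Theta(\sqrt r\,n^{1/2})$ |
| Any representation of order $O(\sqrt n)$ | $\Theta(n^{1/2})$ | $\Theta(\sqrt r\,n^{1/4})$ |
| Best possible | $\Theta(n^{2/3})$ | $\Theta(\sqrt r\,n^{1/6})$ |

*Table 1. Iteration complexity for $r\ge2$ cones of dimension $n$.*

The lower bound rests on a description of an arbitrary representation near a generic boundary point of the cone. The upper bound combines the block matrices of [11] with the almost Euclidean subspaces of Schatten classes of Figiel, Lindenstrauss, and Milman [9]; see also [4].

We use the following notation. The Lorentz cone of dimension $n$ is $\mathcal L^n$, and $\mathbb S^N$ is the space of symmetric matrices of order $N$. Superscripts refer to cones. We write $\|M\|_F$ and $\|M\|_4$ for the $\ell_2$ and $\ell_4$ norms of the singular values $\sigma_j(M)$. A neighborhood size $\tau>0$ is fixed throughout. The relation $f\lesssim g$ means $f\le Cg$, where $C$ depends only on $\tau$, and $f\asymp g$ means $f\lesssim g\lesssim f$. The symbol $O_F(g)$ denotes a matrix of Frobenius norm $\lesssim g$. In the limits $\mu\to0$ and $u\to0$, the symbols $O(\cdot)$ and $o(\cdot)$ may depend on the problem and the representation.

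Section 2 defines representations and their complexity. Section 3 proves the lower bound, and Section 4 constructs representations that attain it. Section 5 relates the complexity of the arrow-head representations to the optimal partition. Section 6 concludes the paper.

## 2. Preliminaries

Let $\mathcal L=\mathcal L^{n_1}\times\dots\times\mathcal L^{n_r}$, with all $n_i\ge3$. We consider the problems

$$\min\{c^Tx: Ax=b,\ x\in\mathcal L\},\tag{$\mathcal P_{SOCO}$}$$

$$\max\{b^Ty: A^Ty+s=c,\ s\in\mathcal L\}.\tag{$\mathcal D_{SOCO}$}$$

We always assume that $A$ has full row rank and that both problems are strictly feasible.

**Definition 2.1.** A *representation* of $\mathcal L^n$ of order $N$ consists of a subspace $\mathcal W\subseteq\mathbb S^N$ and a linear map $\pi:\mathcal W\to\mathbb R^n$ such that

$$\mathcal L^n=\{\pi(S):S\in\mathcal W,\ S\succeq0\}.$$

We require that $\mathcal W$ contains a positive definite matrix, and that $\ker\pi$ contains no nonzero positive semidefinite matrix.

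Choose a representation of order $N_i$ for each cone, and let $\nu=\sum_iN_i$. Let $\mathcal W\subseteq\mathbb S^\nu$ be the resulting space of block-diagonal matrices, with $\pi$ acting blockwise. The *SDO counterpart* is the pair

$$\min\{c^Tx: Ax=b,\ \operatorname{Tr}(XS)=x^T\pi(S)\text{ for all }S\in\mathcal W,\ X\succeq0\},\tag{$\mathcal P_{SDO}$}$$

$$\max\{b^Ty: A^Ty+\pi(S)=c,\ S\in\mathcal W,\ S\succeq0\}.\tag{$\mathcal D_{SDO}$}$$

Here $X$ determines $x$, and $S$ determines $y$. The linear constraints confine $S$ to a translate of $\mathcal V=\{S\in\mathcal W:\pi(S)\in\operatorname{range}A^T\}$, and $X$ to a translate of $\mathcal V^\perp$. Hence this is a standard primal-dual SDO pair, with duality gap $\operatorname{Tr}(XS)=c^Tx-b^Ty$.

By conic duality, every feasible $x$ comes from a feasible $X$, so the correspondence is an admissible map in the sense of [21]. The two requirements in Definition 2.1 ensure that strict feasibility is preserved too. Indeed, $\pi$ maps the positive definite elements of $\mathcal W$ onto $\operatorname{int}\mathcal L$. Also, for $x\in\operatorname{int}\mathcal L$ and small $t>0$, the functional $x^T\pi(S)-t\operatorname{Tr}S$ is nonnegative on the positive semidefinite elements of $\mathcal W$, so $x$ comes from some $X\succeq tI$.

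**Example 2.2.** Let

$$\operatorname{Arw}(s)=\begin{pmatrix}s_1&s_{2:n}^T\\ s_{2:n}&s_1I\end{pmatrix}.$$

The choice $\mathcal W=\operatorname{Arw}(\mathbb R^n)$, $\pi=\operatorname{Arw}^{-1}$ gives the dual side counterpart of [21]. Their primal side counterpart is the same construction with the roles of $x$ and $s$ exchanged.

The central path $(X(\mu),S(\mu))$ consists of the feasible pairs with $XS=\mu I$. It is semialgebraic, and it converges to a maximally complementary solution as $\mu\to0$ [7]. For a strictly feasible pair, we set $\mu=\operatorname{Tr}(XS)/\nu$ and use the proximity function [18]

$$\Phi(X,S)=\nu\log\mu-\log\det(XS).$$

Let $\mathcal U$ be the set of strictly feasible pairs with $\Phi\le\tau$. For a suitable $\tau$ depending only on $\beta<1$, it contains the usual neighborhood $\|X^{1/2}SX^{1/2}-\mu I\|_F\le\beta\mu$.

**Definition 2.3.** Let $K(\varepsilon)$ be the least number of segments of a polygonal curve in $\mathcal U$ from $(X(1),S(1))$ to a point with $\mu\le\varepsilon$. The *iteration rate* of the SDO counterpart is

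$$R=\liminf_{\varepsilon\to0}\frac{K(\varepsilon)}{\log(1/\varepsilon)}.$$

Next, we record some consequences of the orthogonality of $\mathcal V$ and $\mathcal V^\perp$. Let $\psi(t)=t-1-\log t$. Since $\operatorname{Tr}(XS(\mu))+\operatorname{Tr}(X(\mu)S)=2\nu\mu$, we have

$$\Phi(X,S)=\sum_j\psi\big(\lambda_j(X(\mu)^{-1}X)\big)+\sum_j\psi\big(\lambda_j(S(\mu)^{-1}S)\big).\tag{2.1}$$

Thus, on $\mathcal U$, these eigenvalues satisfy $\lambda_j\asymp1$ and $\sum_j(\lambda_j-1)^2\lesssim1$.

Along the central path, let a dot denote $d/d\mu$, and define

$$P=\mu S^{-1/2}\dot SS^{-1/2},\qquad Q=\mu X^{-1/2}\dot XX^{-1/2}=I-P,\qquad\gamma(\mu)=\|PQ\|_F.$$

Then $\sqrt\gamma$ is the curvature measure of [10, 23], up to normalization. Since $\operatorname{Tr}(PQ)=0$, we have $\|P\|_F^2=\operatorname{Tr}P\le\sqrt\nu\,\|P\|_F$. With $p_j$ denoting the eigenvalues of $P$, we obtain

$$\|P\|_F^2\le\nu,\qquad\gamma\le2\sum_j\max\{p_j(1-p_j),0\}\le\nu/2.\tag{2.2}$$

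Our upper bounds are attained by a predictor-corrector method of the type introduced in [14, 18].

**Algorithm 1.** Let $\tau_0=\min\{\tau/2,1\}$, and start from a pair with $\Phi\le\tau_0$ and $\mu=\mu_0$. While $\mu>\varepsilon$, do the following.

1. Move along the Nesterov–Todd affine scaling direction until $\Phi=\tau$ or $\mu=\varepsilon$.
2. Keeping feasibility and $\mu$ fixed, take damped Newton steps for $\Phi$ until $\Phi\le\tau_0$.

The next lemma is a version of the known curvature estimates that holds for a fixed neighborhood.

**Lemma 2.4.** *Each iteration of Algorithm 1 consists of $\lesssim1$ segments in $\mathcal U$. Each iteration except the last decreases $\log\mu$ by $\gtrsim(1+\gamma(\mu))^{-1/2}$. In particular, $R\lesssim\limsup_{\mu\to0}\sqrt{1+\gamma(\mu)}$.*

*Proof.* See Appendix A. ∎

For lower bounds, we use the following two lemmas.

**Lemma 2.5.** *Let $h>0$ and $\vartheta=e^{-h}$, and suppose that $R<1/h$. Let $\lambda_j$ be the eigenvalues of $S(\mu)^{-1}S(\vartheta\mu)$, and let $g_j=(1-\lambda_j)(1-\vartheta/\lambda_j)$. Then, for all sufficiently small $\mu$,*

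$$\sum_jg_j=0,\qquad\sum_jg_j^2\lesssim1.$$

*Proof.* There are arbitrarily small $\mu$ for which a segment in $\mathcal U$ joins points with parameters $\mu$ and $\vartheta\mu$. Otherwise, below some threshold, each segment would decrease $\log\mu$ by less than $h$, giving $R\ge1/h$.

Let $(X_k,S_k)$, $k=1,2$, be the endpoints of such a segment, and let $(\hat X_k,\hat S_k)$ be the central points with the same parameters. After a congruence and a scaling, the central point associated with the midpoint is $(I,I)$. In particular, $\mu+\vartheta\mu=2$.

By (2.1), $S_1+S_2=2I+O_F(1)$, so $S_1$ and $S_2$ have operator norm $\lesssim1$. Applying (2.1) at the endpoints now gives $\hat S_k-S_k=O_F(1)$. Hence $\hat S_1+\hat S_2=2I+O_F(1)$, and likewise $\hat X_1+\hat X_2=2I+O_F(1)$. Therefore

$$(\hat X_1-\hat X_2)(\hat S_1-\hat S_2)=4I-(\hat X_1+\hat X_2)(\hat S_1+\hat S_2)=O_F(1).$$

The left side equals $\mu(I-Z)(I-\vartheta Z^{-1})$, where $Z=\hat S_1^{-1}\hat S_2$. Its eigenvalues are $\mu g_j$, with $\mu\ge1$, and its trace is zero by orthogonality. The $\ell_2$ norm of the eigenvalues of a matrix is at most its Frobenius norm, so the claims hold along a sequence $\mu\to0$. Both sums are semialgebraic functions of $\mu$, so the claims hold for all small $\mu$. ∎

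**Lemma 2.6.** *Let $\varphi$ be the trace of a diagonal block of $X$ or $S$. Suppose that $\varphi/\mu^a$ has a finite positive limit along the central path, where $0<a<1$. Then $R\gtrsim\min\{a,1-a\}$.*

*Proof.* Suppose that $R<1/h$, and take segments as in the previous proof. The point with parameter $\sqrt\vartheta\mu$ is a convex combination of the endpoints, with weight at most $\sqrt\vartheta$ on the first. By (2.1), $\varphi$ is comparable to its central value at each of these three points. Letting $\mu\to0$ gives $\vartheta^{a/2}\lesssim\vartheta^{1/2}+\vartheta^a$. Hence $h\min\{a,1-a\}\lesssim1$. ∎

## 3. From SOCO to SDO: A Lower Bound for All Representations

In this section, we construct a difficult problem for an arbitrary choice of representations. Its central path runs along the boundary of one cone, in a direction that the representation of this cone handles badly.

### 3.1. The Solution Mapping Near the Boundary

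Fix a representation of $\mathcal L^n$. For $s\in\operatorname{int}\mathcal L^n$, the set $\{S\in\mathcal W:S\succeq0,\ \pi(S)=s\}$ is compact and contains a positive definite matrix. Let $\Sigma(s)$ be its unique element of largest determinant, and let $F(s)=-\log\det\Sigma(s)$. The map $\Sigma$ is semialgebraic and positively homogeneous, and it is analytic by the implicit function theorem.

The dual central path maximizes $b^Ty/\mu+\log\det S$. Thus, the blocks of $S(\mu)$ are $\Sigma_i(s^i(\mu))$, and $y(\mu)$ minimizes

$$-b^Ty/\mu+\sum_iF_i(s^i).\tag{3.1}$$

We use the coordinates $\xi=s_1+s_2$, $\eta=s_1-s_2$, $z=s_{3:n}$. In them, $\mathcal L^n$ is given by $\xi,\eta\ge0$ and $\xi\eta\ge\|z\|^2$. Let $s[z,u]$ be the point with coordinates $(1,\|z\|^2+u,z)$, and write $\Sigma(z,u)$ and $F(z,u)$ for the values at this point. The boundary corresponds to $u=0$.

For positive definite matrices, define

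$$\delta(S,S')=\Big(\sum_j\log^4\lambda_j(S^{-1}S')\Big)^{1/4}.$$

This is a metric, and it is invariant under congruence [5, Chapter 6].

**Lemma 3.1.** *For every representation of $\mathcal L^n$ of order $N$, there are $z_0\in\mathbb R^{n-2}$, $\kappa>0$, and linear maps $J,E:\mathbb R^{n-2}\to\mathbb R^{N\times N}$, with $J$ skew-symmetric, that have the following properties. Here $\Sigma_u=\Sigma(z_0,u)$.*

*(a) As $(z,u)\to(z_0,0)$, we have $u\,\partial_uF\to-\kappa$, and $\nabla_zF$ stays bounded.*

*(b) For all $v$, we have $\|E(v)\|_F^2=\kappa\|v\|^2$. The rank of $E(v)$ is at most the nullity of $\lim_{u\to0}\Sigma_u$.*

*(c) If $u\to0$, $u'/u\to1$, $w=O(\sqrt u)$, and $z=z_0+w+o(\sqrt u)$, then*

$$\delta\big(\Sigma(z,u'),\,e^{J(w)}\Sigma_ue^{-J(w)}\big)\to0.$$

*(d) For fixed $v$ and $w=\sqrt u\,v$,*

$$\lim_{u\to0}\delta\big(e^{J(w)}\Sigma_ue^{-J(w)},\,e^{-J(w)}\Sigma_ue^{J(w)}\big)^4=32\sum_j\operatorname{arsinh}^4\sigma_j(E(v)).$$

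*Proof.* See Appendix B. ∎

Thus, moving along the boundary rotates the matrix $\Sigma$. The effect of the rotation is described by a linear map $E$, which is a multiple of an isometry.

### 3.2. The Lower Bound

**Theorem 3.2.** *Let $r\ge2$ and $n\ge3$. Choose any representations of $r$ copies of $\mathcal L^n$, and let $N=\nu/r$ be their average order. Then there is a SOCO problem over these cones, with two equality constraints, whose SDO counterpart satisfies*

$$R\gtrsim\sqrt r\,\Big(N^{1/4}+\sqrt{n/N}\Big)\ge\sqrt r\,n^{1/6}.$$

*Proof.* Assume that $N_1$ is the smallest order, and let $\nu'=\nu-N_1$. Then $N_1\le N$, $N_1\le\nu'$, and $\nu'\ge rN/2$. Apply Lemma 3.1 to the first representation, and fix a unit vector $v\in\mathbb R^{n-2}$. We consider two dual problems, one for each sign:

$$\max\{-y_2:\ s^1=s[z_0\pm y_1v,\ y_2-y_1^2],\ \ s^2=\dots=s^r=(y_1;0;\dots;0),\ \ s\in\mathcal L\}.$$

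The quadratic terms in $s^1$ cancel, so $s$ is affine in $y$. The feasible set is $\{y_1\ge0,\ y_2\ge y_1^2\}$, and the problem is strictly feasible. Its optimal set $\{0\}$ is bounded, so the primal problem is strictly feasible too. Let $R_+$ and $R_-$ be the two iteration rates.

**Step 1.** We compute the central paths. With $u=y_2-y_1^2$, the function (3.1) equals, up to a constant,

$$(u+y_1^2)/\mu+F_1(z_0\pm y_1v,u)-\nu'\log y_1.$$

Its minimizer tends to $(y_1,u)=(0,0)$. By Lemma 3.1(a), the stationarity conditions read $1/\mu=(\kappa+o(1))/u$ and $2y_1/\mu+O(1)=\nu'/y_1$. For both signs, we get

$$u=(\kappa+o(1))\mu,\qquad y_1=(1+o(1))\sqrt{\nu'\mu/2}.\tag{3.2}$$

The second block of $S(\mu)$ is proportional to $y_1$, so Lemma 2.6 gives $R_\pm\gtrsim1$.

**Step 2.** Let $0<h\le1$ and $\vartheta=e^{-h}$, and suppose that both rates are less than $1/h$. We apply Lemma 2.5 to each problem. By (3.2), the $\nu'$ eigenvalues $\lambda_j$ from blocks $2,\dots,r$ tend to $\sqrt\vartheta$. Hence $\nu'(1-\sqrt\vartheta)^4\lesssim1$, and so $N_1h^4\lesssim1$.

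With $\zeta_j=\log\lambda_j+h/2$, we have

$$|g_j|=2\sqrt\vartheta\,|\cosh\zeta_j-\cosh(h/2)|\ge\sqrt\vartheta\,|\zeta_j^2-h^2/4|.$$

Thus $\log^4\lambda_j\lesssim g_j^2+h^4$. Summing over the first block gives

$$\delta\big(S^1(\mu),S^1(\vartheta\mu)\big)\lesssim1\tag{3.3}$$

for both problems and all small $\mu$.

**Step 3.** We compare the two problems. Let

$$t=(1-\sqrt\vartheta)\sqrt{\nu'/(2\kappa)},\qquad w=\sqrt{\kappa\mu}\;tv.$$

By (3.2), Lemma 3.1(c), and congruence invariance, (3.3) implies that for small $\mu$

$$\delta\big(e^{\pm J(w)}\Sigma_{\kappa\mu}e^{\mp J(w)},\ \Sigma_{\vartheta\kappa\mu}\big)\lesssim1.$$

The second argument is the same for both signs. The triangle inequality and Lemma 3.1(d) therefore give $\sum_j\operatorname{arsinh}^4\sigma_j(tE(v))\lesssim1$. In particular, each singular value of $tE(v)$ is $\lesssim1$, and so it is comparable to its inverse hyperbolic sine. Hence $t\|E(v)\|_4\lesssim1$. We have proved that

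$$hB\le C_1,\qquad\text{where } B=\sqrt{\nu'/\kappa}\;\|E(v)\|_4$$

and $C_1$ depends only on $\tau$.

If $B\ge2C_1$, the choice $h=2C_1/B$ violates this inequality, so one of the rates is at least $B/(2C_1)$. If $B<2C_1$, we use Step 1. In both cases,

$$\max\{R_+,R_-\}\gtrsim\sqrt{\nu'/\kappa}\;\|E(v)\|_4.\tag{3.4}$$

**Step 4.** It remains to choose $v$. Each of the $N_1^2$ entries of $E(v)$ is a linear functional of $v$. By Lemma 3.1(b), the squared norms of these functionals sum to $\kappa(n-2)$. Thus, for some unit vector $v$, an entry of $E(v)$ is at least $\sqrt{\kappa(n-2)}/N_1$, and so is $\|E(v)\|_4$.

Moreover, $\|E(v)\|_4\ge N_1^{-1/4}\|E(v)\|_F=N_1^{-1/4}\sqrt\kappa$. Substituting both bounds in (3.4) gives

$$\max\{R_+,R_-\}\gtrsim\sqrt{rN}\,\big(N^{-1/4}+\sqrt n/N\big).$$

Finally, $N^{1/4}\ge n^{1/6}$ if $N\ge n^{2/3}$, and $\sqrt{n/N}\ge n^{1/6}$ otherwise. ∎

**Corollary 3.3.** *For $r\ge2$ cones of dimension $n$, the worst-case iteration rate is $\asymp\sqrt{rn}$ for either arrow-head counterpart. It is $\asymp\sqrt r\,n^{1/4}$ for any representation of order $\lesssim\sqrt n$.*

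*Proof.* The upper bounds follow from (2.2) and Lemma 2.4. An arrow-head matrix has nullity one at a nonzero boundary point. Hence $E(v)$ has rank one, $\|E(v)\|_4=\sqrt\kappa$, and (3.4) gives the first lower bound. The second is contained in Theorem 3.2. ∎

## 4. From SOCO to SDO: An Optimal Representation

Inequality (3.4) suggests looking for a representation in which every matrix $E(v)$ has evenly spread singular values. In this section, we show that such a representation is good for all problems and along the whole central path.

### 4.1. Derivation and Solution Mapping

The following lemma is known [9, 4]. We include the short argument for the form that we need.

**Lemma 4.1.** *For $1\le k\le q^2$, there is a linear map $M:\mathbb R^k\to\mathbb R^{q\times q}$ such that, for all $z$,*

$$\|M(z)\|_F=\|z\|,\qquad\|M(z)\|_4\le\chi\|z\|,\qquad\text{where }\chi=3q^{-1/4}+2\sqrt k/q.$$

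*Proof.* If $k\ge q^2/4$, then $\chi\ge1$ and any isometry works. Otherwise, let $\Gamma:\mathbb R^k\to\mathbb R^{q\times q}$ have independent standard Gaussian entries. A standard Gaussian $q\times q$ matrix $G$ has $\mathbb E\|G\|_4^4=2q^3+q^2\le3q^3$. Since $\|\cdot\|_4\le\|\cdot\|_F$, the Chevet–Gordon inequalities [3, Chapter 6], [6] give

$$\mathbb E\max_{\|z\|=1}\|\Gamma z\|_4\le\mathbb E\|G\|_4+\sqrt k,\qquad\mathbb E\min_{\|z\|=1}\|\Gamma z\|_F\ge q-\sqrt k\ge q/2.$$

The first expectation is at most $\chi$ times the second. Hence, for some injective $\Gamma$, the maximum is at most $\chi$ times the minimum. Let $M$ be an isometry onto its range. ∎

Fix an integer $q\ge\sqrt{n-2}$, and take $M$ from Lemma 4.1 with $k=n-2$. In the coordinates $(\xi,\eta,z)$, define

$$\mathcal W=\left\{S=\begin{pmatrix}\xi I_q&M(z)\\M(z)^T&Y\end{pmatrix}:\ \xi\in\mathbb R,\ z\in\mathbb R^{n-2},\ Y\in\mathbb S^q\right\},\qquad\pi(S)=(\xi,\operatorname{Tr}Y,z).\tag{4.1}$$

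This is the homogeneous form of the lift in [11], where $M$ is an arbitrary isometry and the blocks are as small as possible.

For $\xi>0$, the Schur complement $Y-M(z)^TM(z)/\xi$ can be any symmetric matrix of trace $u=\eta-\|z\|^2/\xi$. For $\xi=0$, we have $S\succeq0$ exactly when $z=0$ and $Y\succeq0$. Thus, (4.1) is a representation of order $2q$. For a cone of dimension $n_i<n$, we keep the same $q$ and restrict $M$ to $\mathbb R^{n_i-2}$.

The determinant is largest when the Schur complement equals $(u/q)I$. Therefore

$$\Sigma(s)=GG^T,\qquad G=\begin{pmatrix}\sqrt\xi\,I&0\\M(z)^T/\sqrt\xi&\sqrt{u/q}\,I\end{pmatrix}.\tag{4.2}$$

### 4.2. The Upper Bound

**Theorem 4.2.** *Consider any SOCO problem with $r$ cones of dimension at most $n$. Represent each cone by (4.1), with order $N=2q$. Then, for $\varepsilon\le\mu_0/2$, the number of iterations of Algorithm 1 on the SDO counterpart is*

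$$\lesssim\sqrt r\,\Big(N^{1/4}+\sqrt{n/N}\Big)\log(\mu_0/\varepsilon).$$

*Proof.* The matrices

$$\begin{pmatrix}\alpha I&0\\M(\zeta)^T&\beta I\end{pmatrix},\qquad\alpha,\beta\in\mathbb R,\ \zeta\in\mathbb R^{n-2},$$

form an algebra. Along the central path, this algebra contains $G$, $G^{-1}$, and $\dot G$ for each block. By (4.2), the block $P^i$ of $P$ is orthogonally similar to

$$\mu\big(G^{-1}\dot G+(G^{-1}\dot G)^T\big)=\begin{pmatrix}\alpha I&M(\zeta)\\M(\zeta)^T&\beta I\end{pmatrix}\tag{4.3}$$

for some $\alpha,\beta,\zeta$. Split this matrix into its diagonal and off-diagonal parts. Since $\chi\ge q^{-1/4}$, Lemma 4.1 gives

$$\|P^i\|_4\le\chi\Big(\sqrt{q(\alpha^2+\beta^2)}+\sqrt2\,\|\zeta\|\Big)\le\sqrt2\,\chi\|P^i\|_F.$$

Using (2.2), we obtain for every $\mu>0$

$$\gamma\le\|P\|_F+\|P^2\|_F\le\sqrt\nu+\sum_i\|P^i\|_4^2\le\sqrt\nu+2\chi^2\nu.$$

Since $\nu=2qr$, it follows that $\sqrt{1+\gamma}\lesssim\sqrt r\,(q^{1/4}+\sqrt{n/q})$. Lemma 2.4 completes the proof. ∎

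Combining Theorem 3.2 with Theorem 4.2 for $q=\lceil n^{2/3}\rceil$ answers our question.

**Corollary 4.3.** *For $r\ge2$ cones of dimension $n\ge3$,*

$$\inf_{\text{representations}}\ \sup_{\text{problems}}\ R\ \asymp\ \sqrt r\,n^{1/6}.$$

*Any choice of representations with worst-case rate $\lesssim\sqrt r\,n^{1/6}$ has average order $N\asymp n^{2/3}$.*

**Remark 4.4.** The problem in Theorem 3.2 has to depend on the representations. To see this, fix a problem, take $q=\lceil\sqrt n\rceil$, and let $M$ in (4.1) be a uniformly random isometry. By (3.1) and (4.2), the parameters $\alpha,\beta,\zeta$ in (4.3) do not depend on $M$. They are bounded and semialgebraic, so they converge as $\mu\to0$. For fixed $\zeta$, we have $\mathbb E\|M(\zeta)\|_4^4\le3\|\zeta\|^4/q$. Applying the proof of Theorem 4.2 to the limits gives $\mathbb E R\lesssim\sqrt r\,n^{1/8}$.

## 5. Iteration Complexity and the Optimal Partition

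For the arrow-head counterparts, we can also determine which problems are difficult. Let $\bar{\mathcal T}_1,\bar{\mathcal T}_2,\bar{\mathcal T}_3$ be the parts of the SOCO optimal partition on which strict complementarity fails. At a maximally complementary solution,

- $i\in\bar{\mathcal T}_1$ if $x^i=s^i=0$;
- $i\in\bar{\mathcal T}_2$ if $s^i=0$ and $x^i$ is a nonzero boundary point;
- $i\in\bar{\mathcal T}_3$ if $x^i=0$ and $s^i$ is a nonzero boundary point.

In the SDO optimal partition, $\mathcal B$ and $\mathcal N$ are the ranges of maximally complementary $X^*$ and $S^*$, and $\mathcal T=(\mathcal B+\mathcal N)^\perp$. By Tables 1 and 2 of [21], $d=\dim\mathcal T$ is given by

$$d=\begin{cases}\displaystyle\sum_{i\in\bar{\mathcal T}_1}n_i+\sum_{i\in\bar{\mathcal T}_2}(n_i-1)+|\bar{\mathcal T}_3|&\text{on the dual side},\\[3ex]\displaystyle\sum_{i\in\bar{\mathcal T}_1}n_i+|\bar{\mathcal T}_2|+\sum_{i\in\bar{\mathcal T}_3}(n_i-1)&\text{on the primal side}.\end{cases}\tag{5.1}$$

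Monteiro and Wright [16] showed that the failure of strict complementarity limits first-order path-following methods for monotone linear complementarity problems to linear convergence. In our setting, the number $d$ determines the iteration rate for each fixed $r$.

**Theorem 5.1.** *For every SOCO problem without a strictly complementary solution, either arrow-head counterpart satisfies*

$$4^{-r}\sqrt d\ \lesssim\ R\ \lesssim\ \sqrt d.$$

*Proof.* See Appendix C. ∎

Hence the two sides can have very different complexities on the same problem.

**Example 5.2.** Minimize $t+s_1-s_2$ subject to $t\ge(s_1+s_2)^2$ and $s\in\mathcal L^n$. We write this as a dual problem with slacks

$$s^1=\Big(\frac{1+t}2;\ \frac{1-t}2;\ s_1+s_2\Big)\in\mathcal L^3,\qquad s^2=s\in\mathcal L^n.$$

Both problems of the pair are strictly feasible. The unique optimal solution has $s^1=(\frac12;\frac12;0)$, $s^2=0$, $x^1=(1;-1;0)$, and $x^2=(1;-1;0;\dots;0)$. Thus $\bar{\mathcal T}_2=\{2\}$, while $\bar{\mathcal T}_1$ and $\bar{\mathcal T}_3$ are empty. The dual side counterpart has $R\asymp\sqrt n$, and the primal side counterpart has $R\asymp1$.

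## 6. Conclusion

We determined the worst-case number of path-following steps needed to solve SOCO problems through semidefinite representations of a given order. The best order is $\Theta(n^{2/3})$, and the loss relative to the SOCO bound is then a factor of $\Theta(n^{1/6})$. The arrow-head representations lose the full factor $\sqrt n$, and the optimal partition shows on which problems this loss persists as $\varepsilon\to0$.

These results count iterations rather than arithmetic operations. They concern straight steps in a neighborhood of fixed size, so they do not cover wide neighborhoods or higher-order arcs. Two questions remain open. The first is to find an explicit map $M$ in Lemma 4.1 for $k\asymp q^{3/2}$. The second is whether one can do better by representing the product of the cones jointly, instead of cone by cone.

## Appendix A. Proof of Lemma 2.4

**Step 1.** On the feasible pairs with a fixed $\mu$, the function $\Phi$ is convex and self-concordant, with minimum zero. While $\Phi>\tau_0$, its Newton decrement is $\gtrsim1$, and a damped Newton step decreases it by $\gtrsim1$ [17, Section 4.1]. So the corrector takes $\lesssim1$ steps. They stay in $\mathcal U$ by convexity.

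**Step 2.** Consider the predictor at a pair with $\Phi\le\tau_0$. After Nesterov–Todd scaling, we may assume that $X=S=V$ and $\mu=1$. This changes neither $\Phi$ nor the eigenvalues of $P$. Let $(\hat S^{-1},\hat S)$ be the central point for $\mu=1$.

From $\Phi=\sum_j\psi(\lambda_j(V^2))$ and (2.1), the eigenvalues of $V$ and $\hat S$ are $\asymp1$, and each of $V^{\pm1}$, $V^{-1/2}$, and $\hat S^{\pm1/2}$ equals $I+O_F(1)$.

Let $\omega=\sqrt{1+\gamma}$. Since $|p_j(1-p_j)|\le\gamma$, both $P$ and $Q$ have operator norm at most $2\omega$. Hence the tangent of the central path satisfies

$$\dot S=\hat S^{1/2}P\hat S^{1/2}=P+O_F(\omega),\qquad\dot X=\hat S^{-1/2}Q\hat S^{-1/2}=Q+O_F(\omega).$$

In particular, $V=\dot S+\dot X+O_F(\omega)$, where $\dot S\in\mathcal V$ and $\dot X\in\mathcal V^\perp$.

The affine scaling direction is $(-D_X,-D_S)$, where $D_S$ and $D_X$ are the orthogonal projections of $V$ onto $\mathcal V$ and $\mathcal V^\perp$. Thus $D_S=P+O_F(\omega)$ and $D_X=Q+O_F(\omega)$. Both have operator norm $\lesssim\omega$, and $D_SD_X=O_F(\omega^2)$.

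**Step 3.** Let $\tilde P=V^{-1/2}D_SV^{-1/2}$ and $\tilde Q=V^{-1/2}D_XV^{-1/2}=I-\tilde P$. By Step 2, $\tilde P\tilde Q=O_F(\omega^2)$. With $H=V^{-1}-I=O_F(1)$ and $\operatorname{Tr}(D_SD_X)=0$, we also have

$$|\operatorname{Tr}(\tilde P\tilde Q)|=|2\operatorname{Tr}(HD_SD_X)+\operatorname{Tr}(HD_SHD_X)|\lesssim\omega^2.$$

A step of length $\theta$ multiplies $\mu$ by $1-\theta$. Since $(I-\theta\tilde P)(I-\theta\tilde Q)=(1-\theta)I+\theta^2\tilde P\tilde Q$, it changes $\Phi$ by

$$-\log\det\Big(I+\frac{\theta^2}{1-\theta}\tilde P\tilde Q\Big).$$

If $\theta\omega$ is below a sufficiently small constant, the matrices stay positive definite. The inequality $-\log(1+t)\le-t+t^2$, valid for $|t|\le1/2$, then shows that this change is $\lesssim\theta^2\omega^2$. Since $\tau-\tau_0\ge\tau/2$, the predictor reaches $\Phi=\tau$ only after a step $\theta\gtrsim1/\omega$. ∎

## Appendix B. Proof of Lemma 3.1

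We use the Puiseux theorem with parameters [20] in the following form. Let $f$ be a bounded semialgebraic map on $D\times(0,1)$, where $D$ is an open ball. Then there are $z_0\in D$ and an integer $k\ge1$ such that the map $(z,t)\mapsto f(z,t^k)$, $t>0$, extends analytically to a neighborhood of $(z_0,0)$.

**Step 1.** We bound the eigenvalues of $\Sigma(z,u)$ for $\|z\|<1$ and $0<u<1$. They are bounded above, because $\ker\pi$ contains no nonzero positive semidefinite matrix.

Fix a positive definite $S_0\in\mathcal W$. For a constant $c_0>0$, we have $s[z,u]-c_0u\,\pi(S_0)\in\mathcal L^n$, so this vector equals $\pi(S')$ for some $S'\succeq0$. The optimality condition defining $\Sigma$ is $\Sigma^{-1}\perp\ker\pi$. Therefore

$$N=\operatorname{Tr}\big(\Sigma^{-1}(S'+c_0uS_0)\big)\ge c_0u\operatorname{Tr}(\Sigma^{-1}S_0),$$

and so $\Sigma^{-1}=O(1/u)$.

**Step 2.** Choose a semialgebraic spectral decomposition $\Sigma=U\Lambda U^T$, and apply the Puiseux theorem to $(U,\Lambda)$. Both factors are analytic in $(z,u^{1/k})$ near some point $(z_0,0)$. Move $z_0$ slightly, so that the leading coefficients of the eigenvalues do not vanish there. Then

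$$\Lambda_{jj}=u^{\alpha_j}\ell_j(z,u^{1/k}),$$

with $\ell_j$ analytic and positive. By Step 1, $0\le\alpha_j\le1$.

Let $\kappa=\sum_j\alpha_j$. If $\kappa=0$, then $\lim\Sigma_u$ is a positive definite element of $\mathcal W$ that is mapped to a boundary point, which is impossible. So $\kappa>0$. The function $F+\kappa\log u$ is analytic in $(z,u^{1/k})$. This proves (a), and it shows that $\partial_u^2F=O(u^{-2})$.

**Step 3.** Along an affine line in $\operatorname{int}\mathcal L^n$, we have $\Sigma''\in\ker\pi$, so $\operatorname{Tr}(\Sigma^{-1}\Sigma'')=0$. Consequently,

$$F''=\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}\|_F^2.\tag{B.1}$$

Let $\partial_v$ denote the derivative with respect to $z$ in the direction $v$. At $z=z_0$, define

$$J(v)=\lim_{u\to0}(\partial_vU)U^T,\qquad E(v)=\lim_{u\to0}\sqrt u\,\Lambda^{-1/2}U^T(\partial_vU)\Lambda^{1/2}.$$

Entry $(i,j)$ of the second expression is $u^{(1-\alpha_i+\alpha_j)/2}$ times a convergent factor. So the limit exists, and it is supported on the rows with $\alpha_i=1$ and the columns with $\alpha_j=0$. This gives the rank bound in (b). Both maps are linear, and $J(v)$ is skew-symmetric.

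The curve $t\mapsto s[z_0+tv,\,u-t^2\|v\|^2]$ is an affine line. Apply (B.1) to it at $t=0$, and multiply by $u$:

$$u\,\partial_v^2F-2\|v\|^2u\,\partial_uF=\big\|\sqrt u\,\Lambda^{-1/2}U^T(\partial_v\Sigma)U\Lambda^{-1/2}\big\|_F^2.$$

The left side tends to $2\kappa\|v\|^2$. Since $\Lambda^{-1}\partial_v\Lambda$ is bounded, the right side tends to $\|E(v)+E(v)^T\|_F^2=2\|E(v)\|_F^2$. This proves (b).

**Step 4.** Applying (B.1) to the line $u\mapsto s[z_0,u]$ gives $\Sigma_u^{-1/2}(\partial_u\Sigma_u)\Sigma_u^{-1/2}=O(1/u)$. By integration, $\delta(\Sigma_{u'},\Sigma_u)\to0$ when $u'/u\to1$. Thus, it suffices to prove (c) for $u'=u$.

Write $U_0=U(z_0,u)$ and $\Lambda_0=\Lambda(z_0,u)$. Taylor expansion in $z$ gives

$$U(z,u)=e^{J(w)}\big(I+o(\sqrt u)\big)U_0,\qquad\Lambda(z,u)=\Lambda_0\big(I+o(1)\big).$$

The condition number of $U_0\Lambda_0^{1/2}$ is $O(u^{-1/2})$. Hence

$$U(z,u)\Lambda(z,u)^{1/2}=e^{J(w)}U_0\Lambda_0^{1/2}\big(I+o(1)\big),$$

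which proves (c).

**Step 5.** By congruence invariance, the distance in (d) equals $\delta(I,TT^T)$, where

$$T=\Lambda_0^{-1/2}U_0^Te^{2\sqrt uJ(v)}U_0\Lambda_0^{1/2}.$$

The terms of order at least two in the exponential contribute $O(u)\cdot O(u^{-1/2})$. So $T\to I+2E(v)$.

The row and column supports of $E(v)$ are disjoint. Hence $I+2E(v)$ is orthogonally similar to a direct sum of an identity matrix and the blocks

$$\begin{pmatrix}1&0\\2\sigma&1\end{pmatrix},$$

where $\sigma$ runs over the nonzero singular values of $E(v)$. Such a block has singular values $e^{\pm\operatorname{arsinh}\sigma}$, so it contributes $32\operatorname{arsinh}^4\sigma$ to $\delta^4$. This proves (d). ∎

## Appendix C. Proof of Theorem 5.1

By symmetry, it suffices to treat the dual side. Note that $d\ge1$. Let $x(\mu)$ and $s(\mu)$ be the SOCO feasible points given by the SDO central path, and let $\beta=2^{-r}$.

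We use the following error bound [13, 12]. If an affine subspace $\mathcal A$ meets a product $\mathcal L$ of $r$ Lorentz cones, then $\operatorname{dist}(s,\mathcal A\cap\mathcal L)=O(\operatorname{dist}(s,\mathcal A)^\beta)$ on bounded subsets of $\mathcal L$. Since the duality gap is $\nu\mu$, both $x(\mu)$ and $s(\mu)$ are within $O(\mu^\beta)$ of the optimal sets.

**Step 1.** Write $\underline\lambda(s)=s_1-\|s_{2:n}\|$. From $X^i=\mu\operatorname{Arw}(s^i)^{-1}$, we get

$$x_1^i=\operatorname{Tr}X^i\ge\mu/\underline\lambda(s^i),\qquad\underline\lambda(x^i)=\min_{\|v\|=1}\operatorname{Tr}\big(X^i\operatorname{Arw}(1;v)\big)\ge\mu/s_1^i.\tag{C.1}$$

The second inequality uses $X^i\succeq\mu I/(2s_1^i)$. Since the path is semialgebraic, $s_1^i/\mu^{a_i}$ has a finite positive limit for some $a_i$. Boundedness of the path and (C.1) give $0\le a_i\le1$.

For $i\in\bar{\mathcal T}_1\cup\bar{\mathcal T}_2$, both $s_1^i$ and $\underline\lambda(x^i)$ vanish on the optimal sets, so both are $O(\mu^\beta)$. By (C.1), $\beta\le a_i\le1-\beta$. For $i\in\bar{\mathcal T}_3$, the same argument places the exponent of $x_1^i$ in this interval. As $d\ge1$, Lemma 2.6 gives $R\gtrsim2^{-r}$.

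**Step 2.** Let $0<h\le1$ and $\vartheta=e^{-h}$, and suppose that $R<1/h$. We have

$$\det\operatorname{Arw}(s)=s_1^{n-2}\big(s_1^2-\|s_{2:n}\|^2\big).$$

Hence, in Lemma 2.5, block $i$ has $n_i-2$ eigenvalues equal to $s_1^i(\vartheta\mu)/s_1^i(\mu)$, and this ratio tends to $\vartheta^{a_i}$. Only $2r$ eigenvalues remain. By the Cauchy–Schwarz inequality, their values $g_j$ have a sum of absolute value $\lesssim\sqrt r$. Since $\sum_jg_j=0$, we obtain

$$\sum_i(n_i-2)(1-\vartheta^{a_i})(1-\vartheta^{1-a_i})\lesssim\sqrt r.$$

All terms are nonnegative. For $i\in\bar{\mathcal T}_1\cup\bar{\mathcal T}_2$, the term is $\gtrsim(n_i-2)\beta h^2$, and by (5.1) these weights $n_i-2$ sum to at least $d-2r$. Therefore $dh^2\le C_24^r$, where $C_2$ depends only on $\tau$.

If $d\ge2C_24^r$, the choice $h^2=2C_24^r/d$ violates this inequality, so $R\gtrsim2^{-r}\sqrt d$. Otherwise, Step 1 gives $R\gtrsim4^{-r}\sqrt d$.

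**Step 3.** The path is bounded and semialgebraic near $\mu=0$, so $\mu\dot S\to0$ and $\mu\dot X\to0$. The limit of $S(\mu)$ is positive definite on $\mathcal N$. Thus, the Rayleigh quotient of $P$ tends to zero uniformly on $S(\mu)^{1/2}\mathcal N$, and at least $\dim\mathcal N$ eigenvalues of $P$ are at most $o(1)$.

The same argument for $Q$ shows that at least $\dim\mathcal B$ eigenvalues of $P$ are at least $1-o(1)$. By (2.2), $\gamma\le d/2+o(1)$. Lemma 2.4 now gives $R\lesssim\sqrt d$. ∎
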